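# Oracles as a Substitute for Memory in Iterative Learning from Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber showed that iterative learners receiving negative counterexamples fail on some classes that are learnable from text with full memory. They also showed that a non-recursive learner of this kind can identify every r.e. language. We determine how much computing power makes up for the missing memory. With arbitrary counterexamples, an oracle suffices if and only if it computes the halting problem; for recursive languages, if and only if it is high. Bounded counterexamples behave differently: a class of infinite languages is learnable from counterexamples with full memory if and only if it is iteratively learnable from bounded counterexamples relative to every oracle of PA degree. Here the oracles replacing memory are exactly those of PA degree, and for recursive languages exactly those of high or PA degree. We also show that class-preserving learning of all indexed families is possible exactly with the high oracles, and that every non-recursive oracle strengthens both kinds of iterative learners.

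## 1 Introduction

In Gold's model **TxtEx** [Gol67], a learner reads an enumeration of a language and must converge to a grammar for it, with all earlier data at its disposal. An *iterative* learner [Wie76, LZ96] sees only its last conjecture and the current datum. For learning from positive data, this restriction causes a loss of information that no amount of computing power can repair (see [OSW86]).

Following Angluin's subset queries [Ang88], Jain and Kinber [JK08] added a teacher who refutes overgeneral conjectures by negative counterexamples. This gives the criterion **NCEx**. In [JK07] they introduced its iterative version **NCIt**, and the variant **BNCIt**, in which a counterexample may not exceed the largest datum seen so far. They proved four separations that concern us here:

- **TxtEx** ⊄ **NCIt** (Theorem 21 there);
- **TxtEx** ⊄ **BNCIt** (Theorem 20);
- **BNCIt** ⊄ **NCIt** (Theorem 15);
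- some indexed family has no class-preserving **NCIt**-learner (Theorem 32).

On the other hand, by their Theorem 33 a non-recursive **NCIt**-learner identifies all r.e. languages. Thus, once counterexamples are available, memory can be traded for computing power. We ask how much power is needed, and whether the amount depends on the teacher.

The table lists the oracles $A$ relative to which every **NCEx**-learnable class of the given kind is iteratively learnable. Each condition is necessary and sufficient, and the entries are the same for **TxtEx** in place of **NCEx**.

| Languages | Arbitrary counterexamples | Bounded counterexamples |
|---|---|---|
| r.e. | $K\le_T A$ | no oracle |
| infinite r.e. | $K\le_T A$ | $A$ has PA degree |
| recursive | $A$ is high | no oracle |
| infinite recursive | $A$ is high | $A$ is high or has PA degree |

The closest work on these learners that we know of is [JK11]. It supplies them with additional information about the input, such as stored examples or the maximal element seen. An oracle carries no such information. Oracles have been studied extensively for learners with full memory [GP89, FGJ+94]. In function learning, the high oracles are those that permit learning all recursive functions [AB91], and some non-recursive oracles are useless [SS91]. The idea of measuring a separation by the oracles that remove it is taken from Kummer [Kum94], who found both $K$ and the PA degrees in the study of teams of finite learners (see [Amb01]). We know of no such results for iterative learning with counterexamples.

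Section 2 contains the definitions, and Section 3 gives two general learning strategies. Section 4 treats arbitrary counterexamples. There, an oracle that replaces memory already suffices to learn everything. The same is true of an oracle that merely lets **NCIt**-learners simulate **BNCIt**-learners.

Section 5 treats bounded counterexamples. Its main result is that, for classes of infinite languages,
$$\mathbf{NCEx}=\bigcap_{A\text{ of PA degree}}\mathbf{BNCIt}[A].$$
In particular, a low oracle can replace memory.

Section 6 shows that the fourth separation is removed exactly by the high oracles. Section 7 shows that no non-recursive oracle is useless. Taking $A=\emptyset$ in our theorems gives new proofs of all four separations.

## 2 Preliminaries

### 2.1 Notation

We follow [Odi89] for recursion theory. $N$ is the set of natural numbers, intervals are taken in $N$, and $\max(\emptyset)=0$. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$, and put $\langle i,j,k\rangle=\langle i,\langle j,k\rangle\rangle$ and $\mathrm{cyl}_i=\{\langle i,x\rangle\mid x\in N\}$.

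$W_e$ is the r.e. language with grammar $e$, and $W_{e,s}$ is the finite part of it enumerated in $s$ steps. $\mathcal E$ and $\mathrm{REC}$ are the classes of r.e. and of recursive languages. An *indexed family* is a class with a uniformly recursive enumeration.

$K$ is the halting problem, and $K_b=\{e\mid\varphi_e(e)=b\}$. A set $A$ is *high* if $K'\le_T A'$. It has *PA degree* if it computes a superset of $K_0$ disjoint from $K_1$. We use the following known facts.

**Proposition 1**

(a) [Mar66] *$A$ is high iff it computes a dominant function, that is, one that bounds each recursive function almost everywhere. Also, $A$ is high if the $\Pi_2$-complete set $\{e\mid W_e\text{ is infinite}\}$ is $\Sigma_2^A$.*

(b) [JS72, Odi89] *If $A$ has PA degree and $P_0,P_1,\ldots$ are uniformly $\Pi^0_1$ classes of sets, then there are uniformly $A$-recursive sets $S_i$ with $S_i\in P_i$ whenever $P_i\ne\emptyset$. Some sets of PA degree are low. For each non-recursive $B$, some set of PA degree does not compute $B$.*

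(c) [Joc72] *If a uniformly $A$-recursive sequence of sets contains every recursive set, then $A$ is high or has PA degree.*

(d) [MM68] *Every non-recursive $A\le_T K$ computes a function that no recursive function bounds almost everywhere.*

### 2.2 Learning with Counterexamples and Oracles

Sequences range over $N\cup\{\#\}$, where $\#$ is a pause. We write $\sigma[r]$ for the first $r$ terms of $\sigma$, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. A *text* for $L$ is an infinite sequence with content $L$.

A *learner* $\mathbf M$ is a partial recursive map from pairs of finite sequences of equal length to grammars. The first sequence holds the data, and the second holds the teacher's answers. The next two definitions restate the models of [JK07, JK08].

**Definition 2** Let $\rho=(\sigma,\sigma')$ have length $n$, and let $q_r=\mathbf M(\sigma[r],\sigma'[r])$. The set tested at step $r$ is

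- $Q_r=W_{q_r}$ in the *arbitrary mode*;
- $Q_r=W_{q_r}\cap[0,\max(\mathrm{content}(\sigma[r]))]$ in the *bounded mode*.

A *correct answer* at step $r$ for the target $L$ is a member of $Q_r-L$, or $\#$ if there is none.

The pair $\rho$ is a *run* if $q_0,\ldots,q_n$ are defined and $\sigma'(r)\in Q_r\cup\{\#\}$ for all $r<n$. Put
$$\mathrm{pos}(\rho)=\mathrm{content}(\sigma)\cup\bigcup_{r<n,\ \sigma'(r)=\#}Q_r,\qquad \mathrm{neg}(\rho)=\mathrm{content}(\sigma').$$
The run is *valid for $L$* if $\mathrm{pos}(\rho)\subseteq L$ and $\mathrm{neg}(\rho)\cap L=\emptyset$. Equivalently, its data come from $L$ and its answers are correct.

**Definition 3** (a) $\mathbf M$ *identifies* $L$ if, on every text for $L$ and for every choice of correct answers, its conjectures are defined and converge to a grammar for $L$. It identifies a class if it identifies each member. **NCEx** consists of the classes identifiable in the arbitrary mode. **TxtEx** consists of those identifiable by a learner that ignores the answers.

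(b) $\mathbf M$ is *iterative* if $q_0$ is a constant and $q_{r+1}=F(q_r,\sigma(r),\sigma'(r))$ for some partial recursive $F$. **NCIt** and **BNCIt** consist of the classes identifiable by iterative learners in the arbitrary and the bounded mode, respectively.

(c) $\mathbf{NCIt}[A]$ and $\mathbf{BNCIt}[A]$ are obtained by letting $F$ be partial $A$-recursive. A superscript $*$ allows the final grammar to make finitely many errors.

Conjectures are always ordinary grammars, without access to the oracle. By padding, a conjecture can carry any finite amount of information. We therefore describe iterative learners by their *states*, which must converge.

### 2.3 Locking

We need a version of the locking sequence lemma of [BB75].

**Proposition 4** *Suppose $\mathbf M$ identifies $L$, possibly with an oracle and with finitely many errors. Every run valid for $L$ has a valid extension all of whose valid extensions end in the same conjecture. This remains true if we consider only runs in which the teacher follows a fixed rule.*

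*Proof.* Otherwise we could alternately force a mind change and append the next element of $L$. This would give a text for $L$, with correct answers, on which $\mathbf M$ diverges. ∎

**Definition 5** Let $\mathbf M$ be iterative. Let $\rho$ be a run of length $n$, valid for $L$, with last conjecture $q$. The pair $(\rho,y)$ is a *position for $L$* if either $y=\#$ and $W_q\subseteq L$, or $y\in\mathrm{neg}(\rho)\cap Q_n$. It *notices* $x$ if $F(q,x,y)\!\downarrow\ne q$. It is *locked for $L$* if it notices no member of $L\cup\{\#\}$.

Intuitively, $y$ is an answer that the teacher may repeat for as long as the conjecture stays $q$. If the learner has oracle $A$, the set of noticed elements is $A$-r.e. Below, a conjecture is *right* for $L$ if it is a grammar for $L$, up to finitely many errors when these are allowed.

**Lemma 6** *Let $\mathbf M$ be an iterative learner with any oracle.*

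(a) *A position $(\rho,y)$ for $L$ is a position for every $L'\supseteq L$ disjoint from $\mathrm{neg}(\rho)$.*

*Now suppose that $\mathbf M$ identifies $L$, and that $L$ is infinite if errors are allowed.*

(b) *At a position for $L$, $F(q,x,y)$ is defined for all $x\in L\cup\{\#\}$. If the position is locked for $L$, then $q$ is right for $L$.*

(c) *Every run valid for $L$ extends to a locked position for $L$. If errors are not allowed, this position has $y=\#$.*

(d) *In the arbitrary mode, let $(\rho,y)$ and $(\rho',y')$ be positions for $L$, where $\rho'$ extends $\rho$, and let $x\in L$. Suppose $(\rho,y)$ does not notice $x$, and $(\rho',y')$ notices no member of $(L\cup\{\#\})-\{x\}$. Then the last conjecture of $\rho'$ is right for $L$.*

*Proof.* Part (a) is immediate. For (b), the answer $y$ is correct after $\rho$, so the computations converge. If the position is locked, continuing $\rho$ with a text for $L$ and the constant answer $y$ gives convergence to $q$.

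For (c), take the run from Proposition 4. Its last conjecture $q$ is right for $L$. If $W_q\subseteq L$, let $y=\#$. Otherwise errors are allowed, so $L$ is infinite. Pick $y\in W_q-L$, extend the run by a datum larger than $y$, and then extend it by one step with answer $y$.

For (d), insert the step $(x,y)$ into $\rho'$ just after $\rho$. By (b), this step leaves the conjecture unchanged. The later answers remain correct, because in the arbitrary mode they depend only on the conjectures and on $L$. Continue with a text for $L-\{x\}$ and the constant answer $y'$. The data form a text for $L$, and $\mathbf M$ converges to the last conjecture of $\rho'$. ∎

## 3 Two Learning Strategies

An iterative learner needs a decidable test telling it which data it may forget. Our first strategy forgets only data known to lie in a confirmed subset of the target. It is the algorithm of [JK07, Theorem 31], with the test separated from the grammar.

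**Lemma 7** *Let $g$ be recursive, and let $S_i\subseteq W_{g(i)}$ be uniformly $A$-recursive sets. Then $\{L\mid(\exists i)[S_i=W_{g(i)}=L]\}\in\mathbf{NCIt}[A]$.*

*Proof.* The state is $(i,Y,X)$, initially $(0,\emptyset,\emptyset)$. The conjecture is a grammar for $X\cup W_{g(i)}\cup\bigcup_{j\in Y}W_{g(j)}$. On datum $x$ and answer $y$, the next state is

- $(i+1,Y,X\cup\{x\})$, if $y\ne\#$ (pauses are not stored);
- $(i+1,Y\cup\{i\},X\cup\{x\})$, if $y=\#$ and $x\notin S_i\cup\{\#\}$;
- $(i,Y,X)$, otherwise.

By induction, $X\cup\bigcup_{j\in Y}W_{g(j)}\subseteq L$. So a counterexample is given iff $W_{g(i)}\not\subseteq L$, and the counter never passes an $i$ with $S_i=W_{g(i)}=L$. Hence the state converges, and the final conjecture is a subset of $L$.

A datum that is not stored belongs to $W_{g(i)}$ for an index $i$ that is final or later enters $Y$. So the final conjecture also contains $L$. ∎

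The second strategy may forget data outside the conjecture, since it can recover them later. That missing bounded counterexamples permit such recovery was discovered in [JK07, Theorem 15], for a class with known non-elements. Phases 1–3 below achieve it for arbitrary infinite languages.

**Lemma 8** *Let $g$ be recursive, and let $S_i$ be uniformly $A$-recursive sets. Say that the pair $(W_{g(i)},S_i)$ fits $L$ if $W_{g(i)}\subseteq L\subseteq S_i$. Let $\mathcal L$ be a class of infinite languages such that, for each $L\in\mathcal L$, some pair fits $L$, and every pair that fits $L$ has $W_{g(i)}=L$. Then $\mathcal L\in\mathbf{BNCIt}[A]$.*

*Proof.* The learner works in rounds $i=0,1,\ldots$. Throughout round $i$, any datum outside $S_i\cup\{\#\}$ ends the round. Otherwise the round proceeds as follows.

*Phase 1.* Conjecture $(u,\infty)$, where $u$ is the maximum of the data read in this round. At the first answer $\#$, freeze the value $u$ of that conjecture.

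*Phase 2.* Determine $D=L\cap[0,u]$ by conjecturing $\{0\},\ldots,\{u\}$ in turn.

*Phase 3.* Conjecture $D\cup(u,\infty)$ until a counterexample $z$ arrives.

*Phase 4.* Determine $L\cap[0,z]$ by singleton conjectures. End the round if this set is not contained in $S_i$.

*Phase 5.* Conjecture $W_{g(i)}$. End the round if a counterexample arrives.

Let the target be $L\in\mathcal L$. Phase 1 cannot last forever: since $L$ is infinite, $u$ would eventually equal the maximum of all data read, and the answer would then be $\#$. The singleton tests give true membership information, since neither $u$ nor $z$ exceeds the largest datum read.

Let $m$ be the teacher's bound at the last step of Phase 1. Then $(u,m]\subseteq L$. As $z>u$ and $z\notin L$, we have $z>m$. Thus Phase 4 checks all data read before the round began.

A round ends only if its pair does not fit $L$. So some round lasts forever, and the state converges in Phase 3 or Phase 5. The teacher's bound tends to infinity, so the final conjecture is a subset of $L$. In Phase 3 it is also a superset of $L$. In Phase 5 all data have been checked against $S_i$, so the pair fits $L$ and $W_{g(i)}=L$. ∎

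**Corollary 9** (a) *If $K\le_T A$, then $\mathcal E\in\mathbf{NCIt}[A]$.*

(b) *If $A$ is high, then $\mathrm{REC}\in\mathbf{NCIt}[A]$, and the class of infinite recursive languages is in $\mathbf{BNCIt}[A]$.*

*Proof.* For (a), apply Lemma 7 with $g(i)=i$ and $S_i=W_i$.

For (b), let $f\le_T A$ be dominant. Put $g(\langle e,c\rangle)=e$ and $S_{\langle e,c\rangle}=\{x\mid x\in W_{e,c+f(x)}\}\subseteq W_e$. If $W_e$ is recursive, so is the function giving the enumeration time on $W_e$ and $0$ elsewhere. Hence $S_{\langle e,c\rangle}=W_e$ for some $c$, and Lemmas 7 and 8 apply. ∎

## 4 Replacing Memory under Arbitrary Counterexamples

We show that the oracles in Corollary 9 cannot be weakened for **NCIt**. This holds even for classes that an ordinary **BNCIt**-learner identifies. In fact, every r.e. degree is the exact cost of such a class.

**Theorem 10** *For every r.e. set $B$ there is a class $\mathcal L_B\in\mathbf{TxtEx}\cap\mathbf{BNCIt}$ of infinite languages such that, for all $A$,*
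$$B\le_T A\iff\mathcal L_B\in\mathbf{NCIt}[A]\iff\mathcal L_B\in\mathbf{NCIt}^*[A].$$

The starting point is the classical family $\{B\}\cup\{B\cup\{x\}\mid x\notin B\}$, which is not in **NCEx** for non-recursive $B$ [JK08]. We add a marker telling the learner where to look for the extra element. This makes the class learnable, but the marker may arrive after that element has been forgotten.

*Proof.* Let
$$\begin{aligned}U&=\mathrm{cyl}_0\cup\{\langle1,k,x\rangle,\langle2,k,x\rangle\mid k\in B,\ x\in N\},\\ U_k&=U\cup\{\langle3,k\rangle\},\\ U_{k,x,j}&=U_k\cup\{\langle1,k,x\rangle\}\cup\{\langle2,j,z\rangle\mid z\in N\},\end{aligned}$$
and let $\mathcal L_B=\{U\}\cup\{U_k,U_{k,x,j}\mid k,j\notin B,\ x\in N\}$. Write $B_s$ for the part of $B$ enumerated in $s$ steps.

A **TxtEx**-learner conjectures $U$ until some $\langle3,k\rangle$ has appeared, and then $U_k$ until some $\langle1,k,x\rangle$ has appeared as well. From then on, at time $s$ it conjectures $U_{k,x,j}$ for the least $j\notin B_s$ such that $\langle2,j,0\rangle$ has appeared, if there is one.

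For **BNCIt**, apply Lemma 8 with the following pairs, for all $k,x,j\in N$:
$$(U,\ N-\mathrm{cyl}_3),\qquad(U_k,\ N-\{\langle1,k,z\rangle\mid z\in N\}),\qquad(U_{k,x,j},\ \{s\mid j\notin B_s\}).$$
Each member of $\mathcal L_B$ is fitted by its own pair, and a pair of the first two kinds fits no other member. Suppose a pair of the third kind fits $L\in\mathcal L_B$. Then $j\notin B$, as $L$ is infinite, and $k\notin B$, as $\langle3,k\rangle\in L$. Now $U_{k,x,j}\subseteq L$ forces equality.

If $B\le_T A$, then all the sets $U,U_k,U_{k,x,j}$ are uniformly $A$-recursive, and Lemma 7 gives $\mathcal L_B\in\mathbf{NCIt}[A]$.

It remains to show that $\mathcal L_B\in\mathbf{NCIt}^*[A]$ implies that $N-B$ is $A$-r.e. Take a learner and a locked position $(\rho,y)$ for $U$. The set
$$R=\{k\mid(\rho,y)\text{ notices some }\langle1,k,x\rangle\}$$
is $A$-r.e. and disjoint from $B$. If $B\cup R$ is cofinite, we are done.

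Otherwise fix $k\notin B\cup R$ with $\langle3,k\rangle\notin\mathrm{neg}(\rho)$. Extend $\rho$ to a locked position $(\rho',y')$ for $U_k$, and fix $x$ with $\langle1,k,x\rangle\notin\mathrm{neg}(\rho')$. The set
$$R'=\{j\mid(\rho',y')\text{ notices some }\langle2,j,z\rangle\}$$
is again $A$-r.e. and disjoint from $B$.

Suppose $j\notin B\cup R'$ and $\mathrm{neg}(\rho')$ contains no element $\langle2,j,z\rangle$. Then both positions are positions for $U_{k,x,j}$. By Lemma 6(d), applied to the datum $\langle1,k,x\rangle$, the last conjecture of $\rho'$ is right for $U_{k,x,j}$. It is also right for $U_k$, which is impossible since the two languages differ infinitely. Hence $B\cup R'$ is cofinite. ∎

Taking $B=K$ and using Corollary 9(a), we obtain the following.

**Corollary 11** *The following are equivalent:*

(a) $K\le_T A$;

(b) $\mathcal E\in\mathbf{NCIt}[A]$;

(c) $\mathbf{NCEx}\subseteq\mathbf{NCIt}[A]$;

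(d) $\mathbf{TxtEx}\subseteq\mathbf{NCIt}^*[A]$;

(e) $\mathbf{BNCIt}\subseteq\mathbf{NCIt}^*[A]$.

The equivalence of (a) and (b) can be read off from [JK07]. The new point is that the apparently much weaker conditions (c)–(e) imply them.

Next we consider recursive languages, into which $K$ cannot be coded.

**Theorem 12** *There is a class $\mathcal L\in\mathbf{TxtEx}\cap\mathbf{BNCIt}$ of infinite recursive languages such that $\mathcal L\in\mathbf{NCIt}[A]$ iff $A$ is high.*

*Proof.* We will express "$W_e$ is infinite" by the existence of a suitable position. The obstacle is that the correctness of an answer $\#$ is in general a $\Pi_2$ statement. We therefore build languages whose r.e. subsets eventually stop being enumerated ahead of them.

For each $e$, define a partial function $\psi_e$ in stages, starting from $\psi_{e,0}=\emptyset$. At stage $t+1$, do nothing if $W_{e,t+1}=W_{e,t}$. Otherwise perform two steps.

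1. Find the least untreated $p\le t$, if any, such that $W_{p,t}$ contains some $\langle2,x,b\rangle$ with $b\le1$ and $x\notin\mathrm{dom}(\psi_{e,t})$. For the least such element put $\psi_e(x)=1-b$, and call $p$ *treated*.
2. Give $\psi_e$ the value $0$ at the least argument where it is still undefined.

Thus $\psi_e$ is total if $W_e$ is infinite, and finite otherwise. In both cases
$$X_e=\mathrm{cyl}_0\cup\{\langle1,e\rangle\}\cup\{\langle2,x,\psi_e(x)\rangle\mid x\in\mathrm{dom}(\psi_e)\}$$
is recursive. Define $X_{e,t}$ in the same way from $\psi_{e,t}$. We claim:

(∗) If $W_e$ is infinite and $W_p\subseteq X_e$, then $W_{p,t}\subseteq X_{e,t}$ for almost all $t$.

Indeed, such a $p$ is never treated. Let $t\ge p$ be so large that no smaller index is treated after stage $t$. If $W_{p,t}\not\subseteq X_{e,t}$, then $p$ would be treated the next time $W_e$ grows. This proves (∗).

Let $\mathcal L$ consist of all $X_e$, together with all sets $\mathrm{cyl}_0\cup D$ where $D$ is finite and meets $\mathrm{cyl}_3$. A **TxtEx**-learner conjectures $X_e$ on seeing $\langle1,e\rangle$. Once a member of $\mathrm{cyl}_3$ has appeared, it instead conjectures $\mathrm{cyl}_0$ together with the data outside $\mathrm{cyl}_0$. For **BNCIt**, use Lemma 8 with the pairs $(X_e,N-\mathrm{cyl}_3)$, and the pairs $(L,L)$ for languages $L$ of the second kind. If $A$ is high, then $\mathcal L\in\mathbf{NCIt}[A]$ by Corollary 9(b).

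Conversely, fix an $\mathbf{NCIt}[A]$-learner for $\mathcal L$. Let $\Theta(e)$ say that there are a number $s$ and a run $\rho=(\sigma,\sigma')$, with conjectures $q_0,\ldots,q_n$, such that

(i) $\mathrm{content}(\sigma)\subseteq X_{e,s}$ and $\mathrm{neg}(\rho)\cap X_e=\emptyset$;

(ii) $W_{q_r,t}\subseteq X_{e,t}$ for all $t\ge s$, whenever $r=n$ or $\sigma'(r)=\#$;

(iii) for no $x$ does $(\rho,\#)$ notice both $\langle2,x,0\rangle$ and $\langle2,x,1\rangle$.

This is a $\Sigma_2^A$ statement. By (i) and (ii), $(\rho,\#)$ is a position for $X_e$. If $W_e$ is infinite, then any locked position for $X_e$ witnesses $\Theta(e)$, by (∗) and the totality of $\psi_e$.

Suppose $W_e$ is finite and $\rho$ witnesses $\Theta(e)$. Choose $\langle3,k\rangle\notin\mathrm{neg}(\rho)$, and let $L=X_e\cup\{\langle3,k\rangle\}$. Then $L\in\mathcal L$, so $\rho$ extends to a locked position $(\rho',\#)$ for $L$. By (iii), some $v\notin L\cup\mathrm{neg}(\rho')$ is not noticed by $(\rho,\#)$. Since $L\cup\{v\}\in\mathcal L$, Lemma 6(d) makes the last conjecture of $\rho'$ a grammar for $L\cup\{v\}$. But it is a grammar for $L$, a contradiction.

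Hence $\Theta(e)$ holds iff $W_e$ is infinite, and $A$ is high by Proposition 1(a). ∎

## 5 Replacing Memory under Bounded Counterexamples

We first show why this section is restricted to infinite languages.

**Proposition 13** *Some indexed family in $\mathbf{TxtEx}$ belongs to $\mathbf{BNCIt}[A]$ for no $A$.*

*Proof.* Let $L$ be the set of numbers not divisible by $3$. The family consists of $L$ and all finite sets not contained in $L$. It is in **TxtEx**: conjecture $L$ until a multiple of $3$ appears, and the set of data afterwards.

Suppose an iterative learner identifies the family in the bounded mode. Take a locked position for $L$, with data $\sigma$, and choose $n$ with $3n>\max(\mathrm{content}(\sigma))$. Let $\tau$ list $L\cap[0,3n+1]$. Then
$$\sigma\,\tau\,\#\,(3n)\,\#^\infty\qquad\text{and}\qquad\sigma\,\tau\,(3n+2)\,(3n)\,\#^\infty$$
are texts for different members of the family, and the locking run is valid for both.

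After $\sigma$, and until $3n$ is read, the conjecture is unchanged and the answer is $\#$. From then on, the non-members below the teacher's bound are $0,3,\ldots,3n-3$ for both texts. With least counterexamples, the learner therefore behaves identically on them, a contradiction. ∎

For infinite languages, full memory is worth exactly what the oracles of PA degree have in common.

**Theorem 14** *A class $\mathcal L$ of infinite languages is in $\mathbf{NCEx}$ iff it is in $\mathbf{BNCIt}[A]$ for every $A$ of PA degree.*

Intuitively, a learner with full memory may change its mind because of a finite set of data, whereas an iterative learner must react to a single datum. The oracle chooses a superset of the conjecture on which the first learner never changes its mind. It then suffices to watch for one datum outside this set.

*Proof.* We may assume $\mathcal L\ne\emptyset$.

Suppose first that $\mathbf M$ **NCEx**-identifies $\mathcal L$, and that $A$ has PA degree. Effectively list the runs $\rho_0,\rho_1,\ldots$ of $\mathbf M$ in the arbitrary mode. For $\rho_i=(\sigma,\sigma')$ with last conjecture $q$, let $W_{g(i)}=\mathrm{pos}(\rho_i)\cup W_q$. Let $P_i$ be the class of all sets $S$ such that

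- $W_{g(i)}\subseteq S$ and $S\cap\mathrm{neg}(\rho_i)=\emptyset$;
- no $\tau$ with $\mathrm{content}(\tau)\subseteq S$ satisfies $\mathbf M(\sigma\tau,\sigma'\#^{|\tau|})\!\downarrow\ne q$.

These classes are uniformly $\Pi^0_1$. Take sets $S_i$ as in Proposition 1(b). Emptiness of $P_i$ is an r.e. property. Remove $x$ from $S_i$ whenever $P_i$ is found empty within $x$ steps. Now $S_i\in P_i$ if $P_i\neq\emptyset$, and $S_i$ is finite otherwise.

We check the hypotheses of Lemma 8 for $L\in\mathcal L$. If $\rho_i$ is the run given by Proposition 4, then $W_{g(i)}=L$ and $L\in P_i$. So $S_i\in P_i$, and the $i$-th pair fits $L$.

Now let the $i$-th pair be any pair that fits $L$. Since $L$ is infinite, $S_i\in P_i$. Hence $\rho_i$ is valid for $L$, and $W_q\subseteq L$. Continue $\rho_i$ with a text for $L$. By induction, all further answers are $\#$ and all further conjectures are $q$. So $W_q=L$, and therefore $W_{g(i)}=L$. Lemma 8 gives $\mathcal L\in\mathbf{BNCIt}[A]$.

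For the converse we use forcing with $\Pi^0_1$ classes [JS72]. Suppose $\mathcal L\in\mathbf{BNCIt}[A]$ for every $A$ of PA degree. We claim that there are an iterative oracle learner $\mathbf M$ and a nonempty $\Pi^0_1$ class $P$ with the following property.

(∗∗) Every nonempty $\Pi^0_1$ subclass of $P$ contains an $A$ such that $\mathbf M^A$ identifies $\mathcal L$ in the bounded mode.

Suppose not. Start with the class of sets separating $K_0$ from $K_1$. Pass to successively smaller nonempty $\Pi^0_1$ classes, so that the $n$-th learner fails with every oracle in the $n$-th class. By compactness these classes have a common member $A$. It has PA degree, and $\mathcal L\notin\mathbf{BNCIt}[A]$, a contradiction.

Fix such $\mathbf M$ and $P$, and let $F$ be the update function of $\mathbf M$. A *candidate* is a pair $c=(\alpha,\rho)$, where $\alpha$ is a binary string and $\rho$ is a run of $\mathbf M$ in the bounded mode whose oracle questions are all answered by $\alpha$. The candidates form an r.e. set. With $q$ the last conjecture of $\rho$, put $U_c=\mathrm{pos}(\rho)\cup W_q$ and
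$$P(c,S)=\{A\in P\mid A\text{ extends }\alpha,\text{ and no }x\in S\cup\{\#\}\text{ has }F^A(q,x,\#)\!\downarrow\ne q\}.$$
Call $c$ *good* for $L$ if $U_c\subseteq L$, $\mathrm{neg}(\rho)\cap L=\emptyset$ and $P(c,L)\ne\emptyset$. For $L\in\mathcal L$ we have three facts.

(A) *Some candidate is good for $L$.* Take a successful oracle $A\in P$, a locked position of $\mathbf M^A$ for $L$, and a sufficiently long initial segment $\alpha$ of $A$.

(B) *If $c$ is good for $L$, then $U_c=L$.* Since $L$ is r.e., $P(c,L)$ is a nonempty $\Pi^0_1$ subclass of $P$. By (∗∗) it contains a successful oracle $A$. For $\mathbf M^A$, the pair $(\rho,\#)$ is a locked position for $L$. So $W_q=L$ by Lemma 6(b).

(C) *If $c$ is not good for $L$, then a learner with full memory that conjectures $U_c$ on a text $T$ for $L$ eventually finds this out.* If the first condition fails, it receives a counterexample. If the second fails, a member of $\mathrm{neg}(\rho)$ appears in $T$. If the third fails, compactness gives an $n$ with $P(c,\mathrm{content}(T[n]))=\emptyset$, and this is verified by a finite computation.

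An **NCEx**-learner can thus go through the candidates in order, keeping a fixed grammar for $U_c$ until $c$ is found not to be good. By (A)–(C), it identifies $\mathcal L$. ∎

No other oracles can serve in the first half of this proof.

**Theorem 15** *There is a class $\mathcal L\in\mathbf{TxtEx}$ of infinite languages such that $\mathcal L\in\mathbf{BNCIt}^*[A]$ only if $A$ has PA degree.*

*Proof.* Let
$$U=\{\langle k,b,z\rangle\mid b\le1,\ k\in K_b,\ z\in N\},\qquad U_k=U\cup\{\langle k,b,z\rangle\mid b\le1,\ z\in N\}.$$
Let $\mathcal L$ consist of $U$ and all $U_k$. A **TxtEx**-learner conjectures $U$ until both $\langle k,0,0\rangle$ and $\langle k,1,0\rangle$ have appeared for some $k$, and then conjectures $U_k$.

Take a locked position for $U$ of a $\mathbf{BNCIt}^*[A]$-learner. For almost all $k$, it is a position for $U_k$. It is not locked for $U_k$, since $U_k-U$ is infinite. So an $A$-recursive search finds a noticed element $\langle k,b(k),z\rangle$ with $b(k)\le 1$. This element is outside $U$, so $k\notin K_{b(k)}$. After finitely many corrections, $\{k\mid b(k)=1\}$ contains $K_0$ and is disjoint from $K_1$. ∎

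For recursive languages, both high oracles and oracles of PA degree suffice. The next theorem shows that there are no others.

**Theorem 16** *The following are equivalent:*

(a) *$A$ is high or has PA degree;*

(b) *every class of infinite recursive languages in $\mathbf{NCEx}$ is in $\mathbf{BNCIt}[A]$;*

(c) *every class of infinite recursive languages in $\mathbf{TxtEx}$ is in $\mathbf{BNCIt}[A]$.*

*Proof.* By Corollary 9(b) and Theorem 14, (a) implies (b). Clearly (b) implies (c).

Assume (c). For every total $\{0,1\}$-valued $\varphi_e$ and every $k$, let
$$G_e=\{\langle1,e\rangle\}\cup\{\langle2,x,\varphi_e(x)\rangle\mid x\in N\},\qquad G_{e,k}=G_e\cup\{\langle2,k,0\rangle,\langle2,k,1\rangle\}.$$
Let $\mathcal L$ consist of these languages and all sets $D\cup(\mathrm{cyl}_0\cap[n,\infty))$, where $D$ is finite and disjoint from $\mathrm{cyl}_0$.

This class is in **TxtEx**. Until a member of $\mathrm{cyl}_0$ appears, the learner reads off $e$ and the doubled argument $k$, if any. Afterwards it uses the data outside $\mathrm{cyl}_0$ and the least datum in $\mathrm{cyl}_0$. So $\mathcal L$ has a $\mathbf{BNCIt}[A]$-learner.

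Consider a run $\rho$ of length $n$, with last conjecture $q$ and largest datum $u$, and a set $D\subseteq[0,u]-\mathrm{cyl}_0$. Call $(\rho,D)$ *sound* if $\mathrm{pos}(\rho)\cup Q_n\subseteq D$ and $\mathrm{neg}(\rho)\cap D=\emptyset$. Given the conjectures of the run, unsoundness is an r.e. property.

Suppose the pair is sound, and let $v\in\mathrm{cyl}_2$ exceed $u$. Then $\rho$ is valid for the language $D\cup\{v\}\cup(\mathrm{cyl}_0\cap(v,\infty))\in\mathcal L$, and the next correct answer is $\#$. Hence $F(q,v,\#)$ is defined.

Define a set $R_{\rho,D}$ as follows. Given $k$, let $v=\langle2,k,1\rangle$. If $v\le u$, reject $k$. Otherwise wait until $F(q,v,\#)$ converges or $(\rho,D)$ is found unsound. Accept $k$ iff the computation converges first, with value $q$. This procedure always halts, and the runs form an $A$-r.e. set. So the sets $R_{\rho,D}$ and their finite variants can be listed as a uniformly $A$-recursive sequence.

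Let $\varphi_e$ be total and $\{0,1\}$-valued. Take a locked position $(\rho,\#)$ for $G_e$, and let $D=G_e\cap[0,u]$. This pair is sound. Let $v=\langle2,k,1\rangle>u$.

- If $\varphi_e(k)=1$, then $v\in G_e$, and so $k\in R_{\rho,D}$.
- If $\varphi_e(k)=0$, then $(\rho,\#)$ is a position for $G_{e,k}=G_e\cup\{v\}$ and cannot be locked for it. It therefore notices $v$, and $k\notin R_{\rho,D}$.

Thus the sequence contains every recursive set, and (a) follows from Proposition 1(c). ∎

**Corollary 17** *There is a low set $A$ such that $\mathbf{BNCIt}[A]$ contains every $\mathbf{NCEx}$-learnable class of infinite languages, while $\mathbf{NCIt}[A]$ omits a class of infinite recursive languages in $\mathbf{TxtEx}\cap\mathbf{BNCIt}$.*

*Proof.* Take a low set of PA degree, and apply Theorems 14 and 12. ∎

Theorem 10 also has no analogue in the bounded mode. By Theorem 14 and Proposition 1(b), no **NCEx**-learnable class of infinite languages forces the oracle of a **BNCIt**-learner to compute a prescribed non-recursive set.

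## 6 Class-Preserving Learning of Indexed Families

A *class-preserving hypothesis space* for an indexed family $\mathcal L$ is a uniformly recursive sequence $H_0,H_1,\ldots$ whose members are exactly the languages in $\mathcal L$. A conjecture $q$ now stands for $H_q$, also when the teacher tests it. The learner may use an oracle, but the hypothesis space may not. Section 2.3 applies unchanged.

**Theorem 18** (a) *If $A$ is high, then every indexed family is $\mathbf{NCIt}[A]$-learnable in a class-preserving hypothesis space.*

(b) *There is an indexed family that is $\mathbf{NCIt}[A]$-learnable in a class-preserving hypothesis space only if $A$ is high.*

*Proof.* (a) Families of infinite languages need no oracle [JK07], and in general it suffices to know the maximal element seen [JK11]. We use a dominant function $f\le_T A$ to catch the maximum of a finite target while storing only finitely many data.

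Let $L_0,L_1,\ldots$ be the family, and put $H_{\langle j,w\rangle}=L_j$. The state is $(j,Y,X)$, initially $(0,\emptyset,\emptyset)$. The learner conjectures $L_j$, coding $Y$ and $X$ into $w$.

On datum $x$ and answer $y$, it first adds $x$ to $X$ if $x\ne\#$ and
$$y\ne\#,\quad\text{or}\quad x\notin L_j,\quad\text{or}\quad L_j\cap(x,f(x)]=\emptyset.$$
Let $E=X\cup\bigcup_{i\in Y}L_i$ and $u=\max((X\cup\{x\})-\{\#\})$. If $y\ne\#$, the learner increments $j$. If $y=\#$ and $E\cap[0,u]\not\subseteq L_j$, it adds $j$ to $Y$ and increments $j$.

For a target $L$ in the family, $E\subseteq L$ at all times. Hence $j$ never passes an index of $L$. So $j$ and $Y$ converge, and the final $L_j$ is a subset of $L$. A datum $x$ stored after that lies in $L_j$ and satisfies $L_j\cap(x,f(x)]=\emptyset$. There are only finitely many such $x$, because $L_j$ is finite or $f$ dominates its successor function. So the state converges.

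As in Lemma 7, $L=E\cup L_j$ in the limit. If $L$ is infinite, then $u$ takes arbitrarily large values. If $L$ is finite and nonempty, then $\max(L)$ is stored when it is read, and $u=\max(L)$ from then on. In both cases, and trivially if $L=\emptyset$, we get $E\subseteq L_j$. Thus $L_j=L$.

(b) Intuitively, the learner will have to either recognize the last element of a set or predict when the next element comes. The first ability gives a $\Sigma_2^A$ definition of infinity, and the second gives a dominant function.

For each $e$ and $d$, define a set $T=T_{e,d}$ as follows. It contains $0$. The *successor* $t^+$ of $t\in T$ is the least $s>t$, if any, such that $\mathrm{card}(W_{e,s})>t$ and $\varphi_d(t)$ converges within $s$ steps to a value at most $s$. $T$ consists of $0$ and its iterated successors. These sets are uniformly recursive. $T$ is finite if $W_e$ is finite, and infinite if $W_e$ is infinite and $\varphi_d$ is total.

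For $w=\langle i,e,d\rangle$, put $a=\langle w,0\rangle$, $m=\langle w,1\rangle$, $b_t=\langle w,2t+2\rangle$ and $c_t=\langle w,2t+3\rangle$. For $t\in T$, let
$$G=\{a\}\cup\{c_s\mid s\in T\},\qquad B_t=\{a,m,b_t\}\cup\{c_s\mid s\in T,\ s\le t\},\qquad C_t=G\cup\{m,b_t\}.$$
The family $\mathcal L$ consists of the following languages, for all $w$:

- $G$, and $B_t$ for all $t\in T$;
- $C_t$, provided that $t^+$ exists and, for each $j\le t^+$, the computations $\varphi_i(j,b_t)$ and $\varphi_i(j,c_{t^+})$ converge and do not both give $1$.

The proviso is r.e., so $\mathcal L$ is an indexed family.

Suppose $\mathbf M$ is an $\mathbf{NCIt}[A]$-learner for $\mathcal L$ in a class-preserving space $H$. Fix $i$ such that $\varphi_i(j,\cdot)$ is the characteristic function of $H_j$ for all $j$. From now on we use only this $i$. For all $e$, $d$ and $t\in T$ we have:

(†) $C_t\in\mathcal L$; and if $t^+$ exists, then $H_j\ne C_t$ for all $j\le t^+$.

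Indeed, if $t^+$ does not exist, then $C_t=B_t$. Suppose it exists and some $H_j$ with $j\le t^+$ contains both $b_t$ and $c_{t^+}$. Then the proviso fails, so no member of $\mathcal L$ contains both elements. This contradicts $H_j\in\mathcal L$. Hence the proviso holds, and (†) follows.

For the targets $G$ and $C_t$, define the *standard answer* to a conjecture $j$ as follows.

- If $a\notin H_j$, then $H_j$ lies in another cylinder. Answer $\min(H_j)$.
- If $a\in H_j$ and $m\notin H_j$, then $H_j=G$. Answer $\#$.
- Otherwise $H_j$ contains exactly one $b_s$. Answer $\#$ if the target is $C_s$, and $b_s$ if it is not.

These answers are correct and uniformly computable.

Let $\mathrm{content}(\sigma)\subseteq G$ and $t\in T$, and let $\tau_t$ list $B_t\cap G$ in increasing order. Run $\mathbf M$ on $\sigma\,\tau_t\,m\,b_t\,\#^\infty$ with the standard answers for $C_t$. Let $h(e,d,\sigma,t)$ be the first conjecture that is left unchanged by one of the final pauses, if any. The learner then converges to this conjecture. The function $h$ is partial $A$-recursive. It is defined if $t$ has no successor, since the input is then a text for $C_t$.

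Let $\Theta(e)$ say that there are $d$, a sequence $\sigma$ with $\mathrm{content}(\sigma)\subseteq G$, and a $t\in T$ having a successor, such that

(i) $\sigma$, with the standard answers for $G$, gives a run $\rho$ such that $(\rho,\#)$ is a locked position for $G$;

(ii) $b_t\notin\mathrm{neg}(\rho)$;

(iii) $h(e,d,\sigma,t)\!\downarrow\le t^+$.

This is a $\Sigma_2^A$ statement.

We claim that $\Theta(e)$ fails if $W_e$ is finite. Suppose it holds. By (ii), the standard answers for $G$ and for $C_t$ agree along $\sigma$. The set $G$ is finite, and by (i) we may replace $\tau_t$ with a list of all of $G$ without affecting the later conjectures. So $\mathbf M$ converges on a text for $C_t$ to an index at most $t^+$. This contradicts (†).

*Case 1: $\Theta(e)$ holds whenever $W_e$ is infinite.* Then $A$ is high by Proposition 1(a).

*Case 2: for some $e$, the set $W_e$ is infinite and $\Theta(e)$ fails.* Fix this $e$. Given $d$, $\sigma$ with $\mathrm{content}(\sigma)\subseteq G$, and $t\in T_{e,d}$, search in parallel for $t^+$ and for $h(e,d,\sigma,t)$. At least one exists; let $k(d,\sigma,t)$ be the value found first. Let $f(x)$ be the maximum of $k(d,\sigma,t)$ over all such triples in which $d$, $t$ and the code of $\sigma$ are at most $x$. Then $f$ is total, nondecreasing and $A$-recursive.

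Let $\varphi_d$ be total and nondecreasing, so that $T=T_{e,d}$ is infinite. By Proposition 4, applied to the standard answers, some $\sigma$ satisfies (i). For almost all $t\in T$, condition (ii) holds, and so (iii) fails. Therefore $t^+\le k(d,\sigma,t)\le f(t)$ for almost all $t\in T$.

For large $x$, choose $t\in T$ with $t\le x<t^+$. Then
$$\varphi_d(x)\le\varphi_d(t^+)\le t^{++}\le f(t^+)\le f(f(t))\le f(f(x)).$$
So $f\circ f$ is dominant, and $A$ is high. ∎

## 7 Oracles That Do Not Help

For explanatory learning of functions with full memory, 1-generic oracles below $K$ are useless [SS91]. For iterative learners with counterexamples, only the recursive oracles are.

**Theorem 19** *If $A$ is not recursive, then $(\mathbf{NCIt}[A]\cap\mathbf{BNCIt}[A])-(\mathbf{NCIt}\cup\mathbf{BNCIt})\ne\emptyset$.*

*Proof.* All languages below are infinite, and the arguments apply in both modes.

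*Case 1: $A\le_T K$.* Take $f\le_T A$ as in Proposition 1(d), and let
$$U=\{\langle0,e,s\rangle\mid\varphi_e(\langle0,e,s\rangle)=1\},$$
$$V=\{\langle0,e,s\rangle\mid\varphi_e(\langle0,e,s\rangle)\text{ converges to }0\text{ within }f(s)\text{ steps}\}.$$
Let $\mathcal L$ consist of $U$, the sets $U\cup\{v\}$ with $v\in V$, and all cofinite sets.

A learner with oracle $A$ conjectures $U$, and changes to $U\cup\{v\}$ at the first datum $v\in V$. If it ever sees a datum outside $\mathrm{cyl}_0$, it conjectures $N-D$ from then on, where $D$ collects the subsequent counterexamples. This learner identifies $\mathcal L$.

Suppose a learner without oracle identifies $\mathcal L$. Let $(\rho,\#)$ be a locked position for $U$, and let $R$ be the set of elements it notices. This is also a position for $N-\mathrm{neg}(\rho)$, so $R$ is recursive by Lemma 6(b). Moreover $R\cap U=\emptyset$, and by the same lemma $V-\mathrm{neg}(\rho)\subseteq R$.

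Let $\varphi_e$ be the characteristic function of $R$. If $\varphi_e(\langle0,e,s\rangle)=1$, then $\langle0,e,s\rangle\in R\cap U$. So $\varphi_e(\langle0,e,s\rangle)=0$ for every $s$, and hence $\langle0,e,s\rangle\notin V$ for almost all $s$. The running time of these computations is thus a recursive function that bounds $f$ almost everywhere, a contradiction.

*Case 2: $A\not\le_T K$.* (For learners with full memory, compare [GP89].) One of $A$ and $N-A$ is not $\Sigma_2$; call it $Y$. Let $X$ be a low non-recursive r.e. set. Put
$$L_n=\{\langle1,n\rangle\}\cup\{\langle0,x\rangle\mid x\in X\},\qquad L_{n,x}=L_n\cup\{\langle0,x\rangle\},$$
$$\mathcal L=\{L_n\mid n\in Y\}\cup\{L_{n,x}\mid n\notin Y,\ x\notin X\}.$$

A learner with oracle $A$ waits for $\langle1,n\rangle$, and conjectures $L_n$ if $n\in Y$. Otherwise it tries $x=0,1,\ldots$, moving on at each counterexample. Its conjecture for $x$ enumerates $L_{n,x}$, and also $\langle2,0\rangle$ if $x\in X$. Exactly the right $x$ is never refuted, so this learner identifies $\mathcal L$.

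Suppose a learner without oracle identifies $\mathcal L$. We claim that $n\in Y$ iff there is a locked position $(\rho,\#)$ for $L_n$. One direction is Lemma 6(c). For the other, suppose $n\notin Y$ and such a position exists. For almost all $x\notin X$, it is a position for $L_{n,x}$ whose conjecture omits $\langle0,x\rangle$. By Lemma 6(b), it notices $\langle0,x\rangle$. It notices no $\langle0,x\rangle$ with $x\in X$. So $N-X$ is r.e., which is false.

The existence of such a position is a $\Sigma_2^X$ statement about $n$. Since $X$ is low, $Y$ is $\Sigma_2$, a contradiction. ∎

## 8 Conclusion

We determined the oracles that replace long-term memory in iterative learning from counterexamples, and found that they depend on the teacher. With arbitrary counterexamples a forgotten datum may be lost for good, and an oracle that makes forgetting safe already permits learning all r.e. (respectively, all recursive) languages. With bounded counterexamples and infinite languages, forgotten data can be recovered. The remaining advantage of full memory is then captured exactly by the oracles of PA degree.

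Theorem 10 shows that, for r.e. $B$, we have $\mathbf{NCIt}[B]\subseteq\mathbf{NCIt}[A]$ iff $B\le_T A$. We leave open the comparison of arbitrary oracles, and whether Theorems 12 and 16 remain true when finitely many errors are allowed.
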